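# A Square-Root Law for the State Size of Agreement-Based Linear Equation Solvers on Unknown κ-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $n$ agents each know one row of an invertible equation $Ax=b$, each row involves at most $s$ unknowns, and each unknown occurs in at least two rows. The network is undirected, time-varying and unknown, but repeatedly jointly $\kappa$-connected for a given even $\kappa$. We consider solvers in which each agent's entire state converges, from every initial state satisfying its own equation, to a preassigned linear function of the solution, and in which the correct states form an equilibrium. If states consist of entries of the solution, their average size is at least $n-\kappa+1$. For arbitrary linear functions it is at least $\rho_\kappa(n-2\kappa)$, where $\rho_\kappa=2^{1-\kappa}\binom{\kappa}{\kappa/2}\sim\sqrt{8/(\pi\kappa)}$, even if the updates are nonlinear. An exponentially convergent algorithm attains $\rho_\kappa n+O_{\kappa,s}(1)$ when every agent lies in a $\kappa$-clique of each joint graph. Without the clique condition, a second construction has a leading coefficient whose ratio to $\rho_\kappa$ tends to $\sqrt{\pi/2}$.

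*Keywords:* Distributed Algorithms; Linear Equations; Lower Bounds; Graph Rigidity.

## 1. Motivations

The distributed algorithm of [1] solves $Ax=b$ over any repeatedly jointly strongly connected network, but each agent must maintain all $n$ unknowns. Mou, Lin, Wang, Fullmer and Morse [2] showed that an agent need only maintain the unknowns in its own equation. In exchange, the network must fit the matrix: for each unknown, the agents holding it must be connected among themselves. Sparsity has since been exploited on fixed directed graphs [3]. When a known network does not fit the problem, extra copies of the unknowns can be placed along Steiner trees [4, 5].

The aim of this paper is to determine how much of the saving in [2] can be kept when the network is unknown and only its degree of connectivity $\kappa$ is guaranteed. For the solvers defined in Section 2, assigning copies of unknowns saves almost nothing. Assigning linear combinations of unknowns reduces the state size by a factor of order $\sqrt\kappa$ on large sparse systems, and no more. We find the exact leading coefficient for networks in which every agent lies in a $\kappa$-clique.

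The closest result we know of on this scale concerns sampling. Keeping each vertex of a $\kappa$-connected $m$-vertex graph with probability of order $\sqrt{(\log m)/\kappa}$ leaves a connected graph with high probability [6]. That guarantee is for one graph at a time and needs $\kappa$ to grow with $m$. Our assignments work for a whole class of graphs at once, with $\kappa$ fixed.

Several ingredients are borrowed. Subspaces with pairwise overlaps are familiar from regenerating codes [7], and agreement on overlaps is a sheaf Laplacian iteration [8]. The rings of cliques in our lower bound are modeled on examples of Lovász and Yemini [9]. Our polynomial spaces come from the supernatural sheaves of Eisenbud and Schreyer [10], in the case of an Ulrich bundle on the quadratic Veronese variety. The upper bounds use three published theorems, stated in Section 7.

Section 2 poses the problem and Section 3 describes the algorithm. The bounds are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Section 7 contains the proofs of the propositions.

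*Notation:* We write $\mathbf m=\{1,\dots,m\}$, a prime for transposition and $|\cdot|$ for the 2-norm. Throughout, $\kappa=2r$ is a positive even integer, $m>\kappa$, and

$$\rho_\kappa=\frac{2}{4^r}\binom{2r}{r}=\prod_{q=2}^{r}\frac{2q-1}{2q}.$$

## 2. Problem Formulation

Let $A$ have $n$ columns and trivial kernel, and let $x^*$ solve $Ax=b$. The rows of $[A\ \ b]$ are divided into blocks $[A_i\ \ b_i]$, one for each agent $i\in\mathbf m$. Let $\mathcal R_i$ index the nonzero columns of $A_i$, and let $s$ bound the sizes of these sets.

An *assignment* is a list of subspaces $\mathcal V_1,\dots,\mathcal V_m\subset\mathbb R^n$ such that $\mathcal V_i$ contains the $k$th unit vector for each $k\in\mathcal R_i$. Let $m_i=\dim\mathcal V_i$, and let the rows of $R_i$ be an orthonormal basis of $\mathcal V_i$. Then $A_i=\bar A_iR_i$ with $\bar A_i=A_iR_i'$. Agent $i$ has a state $x_i(t)\in\mathbb R^{m_i}$ whose intended limit is $R_ix^*$. This limit determines the unknowns in its equation. An assignment is a *selection* if every $\mathcal V_i$ is spanned by unit vectors, as in [1, 2].

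Let $\mathcal G_\kappa$ be the class of undirected graphs on $\mathbf m$ that stay connected when fewer than $\kappa$ vertices are removed. Let $\mathcal K_\kappa\subset\mathcal G_\kappa$ consist of the *clustered* graphs, those in which every vertex lies in a clique of $\kappa$ vertices. The cliques may overlap. A sequence of undirected neighbor graphs $\mathbb N(1),\mathbb N(2),\dots$ is *repeatedly jointly in* a class $\mathcal G$ if, for some $l$, the union of $\mathbb N(kl-l+1),\dots,\mathbb N(kl)$ lies in $\mathcal G$ for every $k\ge1$. The set $\mathcal N_i(t)$ consists of $i$ and its neighbors at time $t$.

An assignment is *feasible* for $\mathcal G$ if there are updates

$$x_i(t+1)=F_i\big(t,\ b_i,\ \{(j,x_j(t)):j\in\mathcal N_i(t)\}\big)\tag{1}$$

with the following properties for every $b\in\operatorname{Im}A$ and every sequence repeatedly jointly in $\mathcal G$:

- **(C)** If $\bar A_ix_i(1)=b_i$ for all $i$, then $x_i(t)\to R_ix^*$ for all $i$.
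- **(E)** If $x_i(1)=R_ix^*$ for all $i$, then the states remain constant.

The assignment and the functions $F_i$ may depend on all of $A$, and the $F_i$ need not be linear or continuous. Property (E) holds whenever the error is bounded by a multiple of the initial error, as it is in [1, 2].

**Problem 1:** Find the smallest state sizes $m_i$ of an assignment that is feasible for $\mathcal K_\kappa$, or for $\mathcal G_\kappa$.

## 3. The Algorithm

Let $P_i$ be the orthogonal projection onto $\ker\bar A_i$, and $Q_{ij}$ the orthogonal projection onto $\mathcal V_i\cap\mathcal V_j$. Starting from any solution of $\bar A_ix_i(1)=b_i$, agent $i$ computes

$$x_i(t+1)=x_i(t)-\frac1mP_iR_i\sum_{j\in\mathcal N_i(t)}Q_{ij}\big(R_i'x_i(t)-R_j'x_j(t)\big).\tag{2}$$

It uses no coefficients of other agents' equations. For a selection, (2) is the iteration of [2] with weight $1/m$ on each edge.

Regard $x_i$ as the linear functional $v\mapsto x_i'R_iv$ on $\mathcal V_i$. The state $R_iy$ then corresponds to the restriction of $v\mapsto y'v$. Two functionals *agree* if they coincide on the intersection of their domains. A list of subspaces *glues* on a graph $\mathbb G$ if any functionals on them that agree along every edge of $\mathbb G$ have a common linear extension to the whole space.

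**Proposition 1.** *If an assignment glues on every graph of $\mathcal G$, then (2) satisfies (C) and (E), with exponential convergence. Conversely, if $A$ is square and invertible, an assignment feasible for $\mathcal G$ glues on every graph of $\mathcal G$.*

We build assignments from pieces that do not depend on $A$. An $(\alpha,B)$-*code* for $\mathcal G\subset\mathcal G_\kappa$ is a list of $\alpha$-dimensional subspaces $\mathcal U_1,\dots,\mathcal U_m$ of a $B$-dimensional space that glues on every graph of $\mathcal G$, and any $\kappa$ of whose members span the space.

Given a code, divide the unknowns into packets of $B$, leaving fewer than $B$ over, and identify each packet's coordinate space with the space of the code. Agent $i$ is assigned the whole of each packet that meets $\mathcal R_i$, the subspace $\mathcal U_i$ of every other packet, and all leftover unknowns.

**Proposition 2.** *This assignment glues on every graph of $\mathcal G$ and has $m_i\le(\alpha/B)n+(s+1)B$.*

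## 4. Main Result

### 4.1. A Lower Bound

**Theorem 1.** *Suppose $A$ is square and invertible, and each unknown belongs to at least two of the sets $\mathcal R_i$. Let $c=\lfloor m/\kappa\rfloor\ge2$. Every assignment feasible for $\mathcal K_\kappa$, and hence every assignment feasible for $\mathcal G_\kappa$, satisfies*

$$\frac1m\sum_{i\in\mathbf m}m_i\ge\Big(1-\frac1c\Big)\rho_\kappa n.\tag{3}$$

*If it is a selection, then*

$$\frac1m\sum_{i\in\mathbf m}m_i\ge\Big(1-\frac{\kappa-1}{m}\Big)n.\tag{4}$$

For $j+k\le r$, choose $j+2k$ distinct agents uniformly at random, in order. Add the subspaces of the first $j$ agents and the $k$ intersections $\mathcal V_u\cap\mathcal V_v$ obtained by pairing the others consecutively. Let $g(j,k)$ be the expected dimension of this sum. Thus $g(1,0)$ is the average state size.

**Proposition 3.** *Under the hypotheses of Theorem 1, any $\kappa$ of the $\mathcal V_i$ span $\mathbb R^n$, and $g(0,r)\ge(1-1/c)n$.*

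**Proposition 4.** *Any list of at least $2r$ subspaces of $\mathbb R^n$ satisfies $g(1,0)\ge\rho_\kappa\,g(0,r)$.*

Together these give (3). For a selection, the spanning property says that each unknown is missing from at most $\kappa-1$ agents, which gives (4).

### 4.2. Clustered Neighbor Graphs

**Theorem 2.** *Suppose $A$ has trivial kernel. There is an assignment, depending on $A$ only through the sets $\mathcal R_i$, with*

$$m_i\le\rho_\kappa n+(s+1)2^{r-1}r!,\qquad i\in\mathbf m,$$

*for which (2) drives each $x_i(t)$ exponentially fast to $R_ix^*$ on every sequence repeatedly jointly in $\mathcal K_\kappa$.*

For $a\in\{0,1,2\}$, let $\mathcal P_a$ be the space of real polynomials in $z_2,\dots,z_r$ whose degree in each $z_q$ is less than $2q-a$. Give agent $i$ a number $\theta_i$, and put

$$\ell_\theta=\prod_{q=2}^r(z_q-\theta),\qquad\mathcal U_i=\ell_{\theta_i}\mathcal P_1\subset\mathcal P_0.\tag{5}$$

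For $r=1$ all these spaces are $\mathbb R$. In general $B=\dim\mathcal P_0=2^{r-1}r!$ and $\dim\mathcal U_i=\rho_\kappa B$. By Propositions 1 and 2, Theorem 2 reduces to the following statement.

**Proposition 5.** *For almost every $(\theta_1,\dots,\theta_m)\in\mathbb R^m$, the spaces (5) form a code for $\mathcal K_\kappa$.*

When $m=n$ we have $n/c\le2\kappa$, so the two theorems match up to an additive constant.

**Corollary 1.** *Let $n\ge2\kappa$ agents each know one row of an invertible matrix with at most $s$ nonzero entries per row and at least two per column. The least value of $\max_im_i$ over assignments feasible for $\mathcal K_\kappa$ lies between $\rho_\kappa(n-2\kappa)$ and $\rho_\kappa n+(s+1)2^{r-1}r!$.*

### 4.3. Arbitrary κ-Connected Neighbor Graphs

**Theorem 3.** *Suppose $A$ has trivial kernel, and let $d\ge2$ be an integer with $d(d+1)\le\kappa$. There is an assignment, depending on $A$ only through the sets $\mathcal R_i$, with*

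$$m_i\le\frac{2n}{d+1}+\frac{(s+1)\kappa}{2},\qquad i\in\mathbf m,$$

*for which (2) drives each $x_i(t)$ exponentially fast to $R_ix^*$ on every sequence repeatedly jointly in $\mathcal G_\kappa$.*

For the largest admissible $d$, the coefficient $2/(d+1)$ is asymptotic to $2/\sqrt\kappa$. Its ratio to $\rho_\kappa$ therefore tends to $\sqrt{\pi/2}<1.26$.

Here a packet is read as an infinitesimal rigid motion $(\Omega,\tau)$ of $\mathbb R^d$, with $\Omega$ skew-symmetric and $\tau\in\mathbb R^d$. Agent $i$ stores the velocity of a virtual point $p_i\in\mathbb R^d$. Formally, $\mathcal U_i$ consists of the linear forms

$$u_{i,w}:(\Omega,\tau)\mapsto w'(\Omega p_i+\tau),\qquad w\in\mathbb R^d.\tag{6}$$

Theorem 3 follows from Propositions 1 and 2 and the next proposition.

**Proposition 6.** *For almost every $p_1,\dots,p_m$, the spaces (6) form a $(d,\,d(d+1)/2)$-code for $\mathcal G_\kappa$.*

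## 5. Applications

### 5.1. Two Unknowns per Equation

Let agent $i$ know the equation $2y_i-y_{i+1}=b_i$, with indices modulo $n$. If consecutive agents are neighbors, the algorithm of [2] uses states of size two.

Suppose instead that only membership of the joint graphs in $\mathcal K_4$ is guaranteed, with $n\ge8$. Selections then need average size at least $n-3$, while the optimal size lies between $3n/4-6$ and $3n/4+12$. For $\mathcal G_{12}$ and $n\ge24$, selections need $n-11$, while the optimal size lies between $\frac{231}{512}(n-24)$ and $n/2+18$.

### 5.2. Network Localization

In [2], the planar positions of $m$ free agents are found from barycentric equations in $n=2m$ unknowns, with communication along the measurement graph. Suppose these equations have a unique solution and each expresses one position through three others, so that $s\le8$. By Theorem 3, every agent can find its position with a state of size at most $4m/(d+1)+9\kappa/2$. The communication graphs need only be repeatedly jointly in $\mathcal G_\kappa$, and may be unrelated to the measurement graph.

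## 6. Conclusion

For solvers satisfying (C) and (E) and the matrices of Corollary 1, the optimal fraction of the solution that an agent must store on an unknown $\kappa$-connected network is of order $1/\sqrt\kappa$ as $n\to\infty$. On clustered networks it is exactly $\rho_\kappa$. We have not determined whether $\rho_\kappa$ is also attainable on all of $\mathcal G_\kappa$, and we give no estimate of the exponential rate. The sizes count time-varying states, not the constant matrices in (2). The lower bound does not cover solvers that need a prescribed initialization or whose states never come to rest.

## 7. Appendix

We use three published results.

**Fact 1** (Hind and Oellermann [11]; see [12, Theorem 1.3]). *Let some vertices of a graph be terminals. Suppose every two terminals are joined by $\kappa$ paths that share no edge and no non-terminal vertex. For any edge between two non-terminals, either deleting it or contracting it preserves this property.*

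**Fact 2** (Brakensiek, Gopi and Makam [13], in the form of [14, Theorem 2.11]). *Let $\mathcal E_1,\dots,\mathcal E_h$ be nonempty subsets of a finite set $\mathcal T$ with at least two elements. Suppose that every partition of $\mathcal T$ into $\nu$ parts satisfies $\sum_a(\nu_a-1)\ge r(\nu-1)$, where $\nu_a$ is the number of parts met by $\mathcal E_a$. Then there are positive numbers $\sigma_1,\dots,\sigma_h$ with the following property. If real polynomials $f_K$, $K\in\mathcal T$, have degree less than $r$, and for each $a$ the values $f_K(\sigma_a)$, $K\in\mathcal E_a$, coincide, then all the $f_K$ are equal.*

The theorem in [14] says that these equations, with one polynomial set to zero and the $\sigma_a$ treated as indeterminates, have full column rank in positive characteristic. Some maximal minor is therefore a nonzero integer polynomial, and it is nonzero at some positive real point. This gives the form above.

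**Fact 3** (Villányi [15, Theorems 1.1 and 2.1]). *Let $\mathbb G$ be $d(d+1)$-connected. For almost all $p_1,\dots,p_m\in\mathbb R^d$, any vectors $v_i$ with $(p_i-p_j)'(v_i-v_j)=0$ on all edges have the form $v_i=\Omega p_i+\tau$ with $\Omega$ skew-symmetric.*

The proof of Proposition 5 also needs two lemmas. A superscript minus denotes an object defined with $r-1$ in place of $r$. For a polynomial $f$ in one variable, put $\hat f=\prod_{q=2}^rf(z_q)$.

**Lemma 1.** *If $f_1,\dots,f_r$ are pairwise coprime and have the same degree $a\in\{1,2\}$, then $\sum_{e=1}^r\hat f_e\mathcal P_2=\mathcal P_{2-a}$.*

**Proof of Lemma 1:** The inclusion from left to right follows from the degrees. We prove the other by induction on $r$, the case $r=1$ being trivial.

The space $\mathcal P_{2-a}$ is spanned by products $u(z_r)w$ with $\deg u<2r-2+a$ and $w\in\mathcal P^-_{2-a}$. By the Chinese remainder theorem,

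$$u=\sum_{k=1}^ru_k\prod_{e\ne k}f_e+u_0\prod_{e=1}^rf_e,\qquad\deg u_k<a\quad(k\ge1).$$

Since $ar\le2r-2+a$, every term has degree less than $2r-2+a$. We may thus assume that, for some $k$, the polynomial $u$ is divisible by all $f_e$ with $e\ne k$. By induction, $w=\sum_{e\ne k}\hat f_e^-w_e$ with $w_e\in\mathcal P_2^-$. Hence

$$u(z_r)w=\sum_{e\ne k}\hat f_e\cdot(u/f_e)(z_r)\,w_e,$$

and each $(u/f_e)(z_r)w_e$ lies in $\mathcal P_2$. ■

**Lemma 2.** *For distinct $\theta_1,\dots,\theta_k$, the spaces (5) glue on the complete graph with $k$ vertices.*

**Proof of Lemma 2:** We use induction on $r$, the case $r=1$ being trivial. Let functionals $\phi_i$ on $\mathcal U_i$ agree pairwise.

First let $k\le r$. Extend the $\theta_i$ to $2r$ distinct numbers, with Lagrange polynomials $\lambda_1,\dots,\lambda_{2r}$ in $z_r$. Then

$$\mathcal P_0=\bigoplus_e\lambda_e\mathcal P_0^-,\qquad\mathcal U_i=\bigoplus_{e\ne i}\lambda_e\,\mathcal U_i^-.$$

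For each $e$, the functionals $w\mapsto\phi_i(\lambda_ew)$ on $\mathcal U_i^-$, $i\ne e$, agree pairwise. By induction they have a common extension to $\mathcal P_0^-$. The direct sum of these extensions extends every $\phi_i$.

Now let $k>r$, and let $\phi$ extend $\phi_1,\dots,\phi_r$. For $i>r$, Lemma 1 with $a=1$ gives $\mathcal U_i=\sum_{j\le r}\ell_{\theta_i}\ell_{\theta_j}\mathcal P_2$. The $j$th summand lies in $\mathcal U_i\cap\mathcal U_j$, where $\phi_i=\phi_j=\phi$. Thus $\phi$ extends $\phi_i$. ■

**Proof of Proposition 1:** Put $e_i=x_i-R_ix^*$, and stack these vectors into $e$. Update (2) preserves $\bar A_ix_i=b_i$, so $P_ie_i=e_i$. Also $Q_{ij}R_i'R_i=Q_{ij}=Q_{ij}R_j'R_j$. Therefore $e(t+1)=PS(t)e(t)$, which gives (E). Here $P=\operatorname{diag}\{P_1,\dots,P_m\}$, and $S(t)$ is the symmetric matrix with

$$e'(I-S(t))e=\frac1m\sum_{\{i,j\}\in\mathbb N(t)}|Q_{ij}(R_i'e_i-R_j'e_j)|^2.$$

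The sum is at most $\sum_{i<j}|R_i'e_i-R_j'e_j|^2\le m|e|^2$. Hence $P$ and $S(t)$ are symmetric with eigenvalues in $[0,1]$, and each fixes every vector whose norm it preserves.

Suppose the product of the matrices $PS(t)$ over one window of length $l$ preserves the norm of $e$. Then all its factors fix $e$, so the $e_i$ agree along the union graph. By gluing, $e_i=R_iy$ for some $y$. Since $Pe=e$, we get $A_iy=\bar A_ie_i=0$ for all $i$. Thus $y=0$ and $e=0$. Every window product therefore has norm less than one. There are finitely many such products, so convergence is exponential.

For the converse, let states $\xi_i$ agree along $\mathbb G\in\mathcal G$, and set $b_i=\bar A_i\xi_i$. As $A$ is invertible, $Ax=b$ has a solution $x^*$. Let the neighbor graphs run cyclically through the edges of $\mathbb G$, one edge at a time.

Fix $i$ and $t$. The set $\mathcal N_i(t)$ is $\{i\}$ or an edge of $\mathbb G$. Two agreeing functionals always have a common extension, so there is a $y$ with $\xi_j=R_jy$ for all $j\in\mathcal N_i(t)$. In particular $b_i=A_iy$. Applying (E) to the right-hand side $Ay$ and the same graph sequence gives

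$$F_i\big(t,b_i,\{(j,\xi_j):j\in\mathcal N_i(t)\}\big)=\xi_i.$$

The trajectory starting from the $\xi_i$ is thus constant, and (C) forces $\xi_i=R_ix^*$ for all $i$. ■

**Proof of Proposition 2:** At most $s$ packets meet $\mathcal R_i$, which gives the size bound. Gluing can be checked packet by packet. For the leftover unknowns it follows from connectedness.

In a packet, let functionals $\phi_i$ agree along $\mathbb G$. Their restrictions to the $\mathcal U_i$ have a common extension $\phi$. If agent $i$ holds the whole packet, then $\phi_i=\phi_j=\phi$ on $\mathcal U_j$ for every adjacent $j$. There are at least $\kappa$ such $j$, and their spaces span the packet. Hence $\phi_i=\phi$. ■

**Proof of Proposition 3:** By Proposition 1, the assignment glues on every graph of $\mathcal K_\kappa$.

Let $\mathcal S$ be a set of $\kappa$ agents, let $\mathcal W=\sum_{j\in\mathcal S}\mathcal V_j$, and let $i\notin\mathcal S$. Join all agents other than $i$ to one another, and join $i$ to $\mathcal S$. This graph lies in $\mathcal K_\kappa$. If $\mathcal V_i\not\subset\mathcal W$, give $i$ a nonzero functional vanishing on $\mathcal V_i\cap\mathcal W$, and give all other agents zero. These agree along every edge. Each unknown is held by an agent other than $i$, so a common extension must be zero, a contradiction. Thus $\mathcal W$ contains every $\mathcal V_i$ and equals $\mathbb R^n$.

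Next divide $\mathbf m$ into $c$ cliques of size at least $2r$, indexed cyclically. Join clique $a$ to clique $a+1$ by a *link* of $r$ edges, with all $cr$ edges vertex-disjoint. Removing fewer than $2r$ vertices empties no clique and destroys at most one whole link. So this graph lies in $\mathcal K_\kappa$.

Let $\mathcal L_a$ be the sum of the $r$ spaces $\mathcal V_u\cap\mathcal V_v$ over the edges of link $a$. Suppose $w_a\in\mathcal L_a^\perp$ and $\sum_aw_a=0$. Choose vectors $y_a$ with $y_{a+1}-y_a=w_a$, and give each agent $i$ in clique $a$ the state $R_iy_a$. These states agree along all edges, so they equal $R_iy$ for a single $y$. The subspaces of each clique span $\mathbb R^n$, so $y_a=y$ and $w_a=0$ for all $a$.

The sum of the $\mathcal L_a^\perp$ is therefore direct, and $\sum_a(n-\dim\mathcal L_a)\le n$. Averaging over all relabelings of the graph gives $c(n-g(0,r))\le n$. ■

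**Proof of Proposition 4:** Adding a given subspace to a larger space raises the dimension by no more than adding it to a smaller one. By symmetry of the random choice, $g(0,k)$ is therefore concave in $k$, with $g(0,0)=0$. Replacing a subspace by its intersection with another cannot enlarge a sum. Hence

$$g(j,k)\ge g(0,j+k)\ge\frac{j+k}{r}\,g(0,r).\tag{7}$$

For any subspace $\mathcal W$ and agents $u,v$,

$$\dim(\mathcal W+\mathcal V_u)+\dim(\mathcal W+\mathcal V_v)\ge\dim(\mathcal W+\mathcal V_u+\mathcal V_v)+\dim\big(\mathcal W+(\mathcal V_u\cap\mathcal V_v)\big).$$

Let $\mathcal W$ be the random sum defining $g(j-1,k)$, and let $u,v$ be two further random agents. For $j\ge1$ and $j+k<r$ we obtain

$$g(j,k)\ge\tfrac12g(j+1,k)+\tfrac12g(j-1,k+1).\tag{8}$$

Start a random walk at $(1,0)$. From $(j,k)$ it moves *up* to $(j+1,k)$ or *down* to $(j-1,k+1)$, with equal probabilities. Stop it when $j=0$ or $j+k=r$, which happens within $2r$ steps. Let $J$ be the final value of $j+k$, that is, one plus the number of up steps. Iterating (8) and then applying (7) gives

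$$g(1,0)\ge\frac{\mathbb EJ}{r}\,g(0,r).$$

A walk that first reaches $j=0$ after exactly $p$ up steps does so at step $2p+1$. So for $0\le q<r$, we have $J>q$ exactly when the unstopped walk avoids $j=0$ during its first $2q$ steps. By the reflection principle this has probability $\beta_q=4^{-q}\binom{2q}{q}$. Since $\beta_q=2(q+1)\beta_{q+1}-2q\beta_q$,

$$\mathbb EJ=\sum_{q=0}^{r-1}\beta_q=2r\beta_r=r\rho_\kappa.\qquad■$$

**Proof of Proposition 5:** Put $\gamma_\sigma=\prod_{q=2}^r(z_q^2-\sigma)$. The proof rests on the root-squaring identity

$$\ell_\theta\,\ell_{-\theta}=\gamma_{\theta^2}.\tag{9}$$

By Lemma 1, the spaces $\gamma_\sigma\mathcal P_2$ for any $r$ distinct values of $\sigma$ span $\mathcal P_0$. By (9), $\gamma_{\theta_i^2}\mathcal P_2\subset\mathcal U_i$. So any $r$ of the $\mathcal U_i$ span $\mathcal P_0$ when the $\theta_i^2$ are distinct.

As $\mathcal K_\kappa$ is finite, it remains to prove gluing on one graph $\mathbb G\in\mathcal K_\kappa$ for almost every $\theta$. Let $\mathcal T$ be its set of $\kappa$-cliques, which has at least two elements because $m>\kappa$. Fix $K_0\in\mathcal T$. Consider the following equations in functionals $\psi_K$ on $\mathcal P_0$, $K\in\mathcal T$, with $\psi_{K_0}=0$:

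$$\psi_K=\psi_L\ \text{ on }\ \ell_{\theta_i}\mathcal P_1\qquad\text{if }i\in K\cap L,\tag{10}$$

$$\psi_K=\psi_L\ \text{ on }\ \ell_{\theta_i}\ell_{\theta_j}\mathcal P_2\qquad\text{if }i\in K,\ j\in L\text{ and }\{i,j\}\text{ is an edge.}\tag{11}$$

Suppose the $\theta_i$ are distinct and this system has only the zero solution. Given functionals on the $\mathcal U_i$ that agree along $\mathbb G$, Lemma 2 provides a common extension for each clique. After subtraction of the extension for $K_0$, these solve (10) and (11). Hence all the extensions are equal. The cliques cover $\mathbf m$, so gluing follows.

The coefficients of the system are polynomials in $\theta$. It therefore suffices to find one $\theta\in\mathbb R^m$, with repeated entries allowed, for which the only solution is zero.

Add to $\mathbb G$ a terminal for each $K\in\mathcal T$, adjacent to the vertices of $K$. By Menger's theorem, any two $\kappa$-sets in $\mathbb G$ are joined by $\kappa$ vertex-disjoint paths, possibly of length zero. Thus Fact 1 applies. Apply it until no edge joins two non-terminals. The resulting non-terminals correspond to a partition of $\mathbf m$ into sets $\mathcal C_1,\dots,\mathcal C_h$, each connected in $\mathbb G$. The terminals adjacent to the $a$th of them form the nonempty set

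$$\mathcal E_a=\{K\in\mathcal T:K\cap\mathcal C_a\ne\emptyset\}.$$

Partition $\mathcal T$ into $\nu\ge2$ parts. Paths in the reduced graph alternate between terminals and non-terminals. A path leaving a given part thus contains a non-terminal adjacent both to that part and to another. So each part is met by at least $\kappa$ of the sets $\mathcal E_a$ with $\nu_a\ge2$, and

$$\sum_a(\nu_a-1)\ge\frac12\sum_{a:\,\nu_a\ge2}\nu_a\ge\frac{\kappa\nu}{2}\ge r(\nu-1).$$

Let $\sigma_1,\dots,\sigma_h$ be the numbers supplied by Fact 2.

Choose a spanning tree of each $\mathcal C_a$ in $\mathbb G$. Set $\theta_i=\pm\sqrt{\sigma_a}$ for $i\in\mathcal C_a$, with opposite signs at the ends of each tree edge. By (9) and (10), all $\psi_K$ with $K$ containing a given $i\in\mathcal C_a$ have the same restriction to $\gamma_{\sigma_a}\mathcal P_2$. By (9) and (11), this restriction is the same at both ends of a tree edge. It is therefore the same for all $K\in\mathcal E_a$.

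Fix $w\in\mathcal P_2$ and put $f_K(\sigma)=\psi_K(\gamma_\sigma w)$. These polynomials have degree less than $r$, and those with $K\in\mathcal E_a$ coincide at $\sigma_a$. By Fact 2 they all equal $f_{K_0}=0$. Thus each $\psi_K$ vanishes on every $\gamma_\sigma\mathcal P_2$. These spaces span $\mathcal P_0$, so $\psi_K=0$. ■

**Proof of Proposition 6:** The linear forms on the pairs $(\Omega,\tau)$ make up a space of dimension $d(d+1)/2$, and each $\mathcal U_i$ has dimension $d$. An affine map vanishing at $d+1$ affinely independent points is zero. So for points in general position, any $\kappa$ of the $\mathcal U_i$ span that space.

A functional on $\mathcal U_i$ has the form $u_{i,w}\mapsto w'v_i$ for some $v_i\in\mathbb R^d$. For $w=p_i-p_j$, skew-symmetry gives $u_{i,w}=u_{j,w}$. Agreement along an edge therefore implies $(p_i-p_j)'(v_i-v_j)=0$. For almost all points, Fact 3 holds simultaneously for the finitely many graphs of $\mathcal G_\kappa$. It gives $v_i=\Omega p_i+\tau$ for all $i$, and evaluation at $(\Omega,\tau)$ is the required common extension. ■

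## References

[1] S. Mou, J. Liu, A. S. Morse, A distributed algorithm for solving a linear algebraic equation, IEEE Transactions on Automatic Control 60 (11) (2015) 2863–2878.

[2] S. Mou, Z. Lin, L. Wang, D. Fullmer, A. S. Morse, A distributed algorithm for efficiently solving linear equations and its applications, Systems & Control Letters 91 (2016) 21–27.

[3] J. Liu, B. D. O. Anderson, Communication-efficient distributed algorithms for solving linear algebraic equations over directed graphs, Proc. IEEE Conference on Decision and Control (2020) 5360–5365.

[4] J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, M. Püschel, Distributed optimization with local domains: Applications in MPC and network flows, IEEE Transactions on Automatic Control 60 (7) (2015).

[5] M. Bianchi, S. Grammatico, Estimation Network Design framework for efficient distributed optimization, arXiv:2404.15273 (2024).

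[6] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn, Tight bounds on vertex connectivity under sampling, ACM Transactions on Algorithms 13 (2) (2017).

[7] K. V. Rashmi, N. B. Shah, P. V. Kumar, Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction, IEEE Transactions on Information Theory 57 (8) (2011) 5227–5239.

[8] J. Hansen, R. Ghrist, Toward a spectral theory of cellular sheaves, Journal of Applied and Computational Topology 3 (2019) 315–358.

[9] L. Lovász, Y. Yemini, On generic rigidity in the plane, SIAM Journal on Algebraic and Discrete Methods 3 (1) (1982) 91–98.

[10] D. Eisenbud, F.-O. Schreyer, Betti numbers of graded modules and cohomology of vector bundles, Journal of the American Mathematical Society 22 (2009) 859–888.

[11] H. R. Hind, O. Oellermann, Menger-type results for three or more vertices, Congressus Numerantium 113 (1996) 179–204.

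[12] C. Chekuri, N. Korula, A graph reduction step preserving element-connectivity and applications, Proc. ICALP (2009), arXiv:0902.2795.

[13] J. Brakensiek, S. Gopi, V. Makam, Generic Reed–Solomon codes achieve list-decoding capacity, Proc. ACM Symposium on Theory of Computing (2023).

[14] O. Alrabiah, V. Guruswami, R. Li, Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields, Proc. ACM Symposium on Theory of Computing (2024), arXiv:2304.09445 (March 2024 version).

[15] S. Villányi, Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$, Journal of Combinatorial Theory, Series B (2025), arXiv:2312.02028.
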